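# Counting clusters below the spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** IF-PCA and related methods for subject clustering take the number of classes $K$ as an input. A common way to find $K$ is to count the outliers in a scree plot, which requires the signal to exceed the spectral threshold. We ask how well $K$ can be estimated when it does not. The model has $n$ subjects, $p$ features of which $s$ are useful, independent $N(0,1)$ noise, and at most $N$ classes with affinely independent means. We let $N\to\infty$ with $N\le \min(n-1,s)^{1-\delta}$, and assume the weakest contrast is at least $\lambda<1$ times the threshold.

We propose an estimator whose root mean squared error is at most $N^{1-(4/\pi)\arctan\lambda+o(1)}$, provided that $s=p$ or the useful features are strong enough for $\chi^2$ screening. When $N^2s\log^2 n\ll n$, no estimator has a smaller exponent, and an error of $o(N)$ is achievable if and only if $\lambda\log N\to\infty$. When $s=p$, the exponent is also optimal among all functions of the singular values, and it cannot be improved by polynomials of degree $o(n/N^2)$.

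## 1 Introduction

Suppose $n$ subjects (e.g., cells) are measured on $p$ features (e.g., genes) and fall into $K$ unknown classes. IF-PCA [8] estimates the class labels by screening the features and then applying PCA to those retained. Its phase transition for two classes was studied by Jin, Ke and Wang [7] and by Chen, Jin and Ke [4].

These works take $K$ as known. The last paragraph of [4] raises the problem of estimating it and suggests two approaches: thresholding the scree plot [10], and clustering the subjects and then testing each cluster for further structure. The first needs a signal above the spectral (BBP) threshold [1, 2]. The second relies on finding the classes. This leads to two questions.

- Can the classes be counted when the scree plot has no outliers and the subjects cannot be clustered?
- If so, what is the best possible accuracy?

We answer both for a growing number of classes and standard Gaussian noise. Let $N$ be an upper bound on $K$, polynomially smaller than both $n$ and the number $s$ of useful features. Let $\lambda<1$ be a lower bound on the ratio of the weakest between-class contrast to the spectral threshold. Put
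$$
\gamma(\lambda)=\frac4\pi\arctan\lambda .
$$
This function increases from $\gamma(0)=0$ to $\gamma(1)=1$. We find the following.

- A new estimator, IF-Count, has error at most $N^{1-\gamma(\lambda)+o(1)}$, provided that $s=p$ or screening recovers the useful features. It needs no upper bound on the signal and no balance between the classes.
- If $N^2s\log^2n\ll n$, every estimator has worst-case error at least $N^{1-\gamma(\lambda)-o(1)}$, even for balanced classes. This bound is unconditional and allows any $p\geq s$.
- If $s=p$, the same lower bound holds for every function of the singular values, whatever the ratio $p/n$. It also holds for every polynomial of degree $o(n/N^2)$.

So accuracy degrades continuously below the spectral threshold. Counting breaks down only at $\lambda\asymp1/\log N$.

Several lines of work are related. For a fixed number of subcritical spikes, Onatski, Moreira and Hallin [14] found the limiting likelihood ratio. Jung, Chung and Lee [9] estimated a fixed rank from a linear spectral statistic when the spike strength is known. Mestre [13] and Kong and Valiant [11] estimate a population spectrum by contour integrals and by moments, and IF-Count builds on the former idea. Rush et al. [17] and Skeja et al. [18] give low-degree thresholds for testing between two specified numbers of communities. Even, Giraud and Verzelen [6] give limits for recovering the labels of many classes. Here the number of spikes grows and their strengths are unknown. To our knowledge, the minimax error for $K$, or for the rank, was not known in this setting.

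The problem resembles estimating the number of species in a population [20]. Our use of complex analysis and duality to build least favorable priors follows Polyanskiy, Suresh and Wu [15]. The main new step is to show that the law of the data, as a function of the strength of one contrast, has a bounded analytic extension up to the spectral threshold, however many other contrasts are present.

## 2 Models and methods

### 2.1 The model

As in [4], write the data matrix as
$$
X=[x_1,\dots,x_p]=A+Z\in\mathbb R^{n\times p},\qquad Z_{ij}\overset{iid}{\sim}N(0,1),
$$
where row $i$ of $A$ is the mean of the class of subject $i$. Thus $K=K(A)$ is the number of distinct rows of $A$. Let $H=I_n-\mathbf 1\mathbf 1'/n$, and let $\sigma_k(\cdot)$ be the $k$-th largest singular value. The parameter space $\Theta=\Theta(N,s,\tau,\lambda)$ consists of all $A$ such that

- $K\le N$;
- for some set $S$ of $s$ features, the columns of $HA$ outside $S$ vanish, and those in $S$ have squared norm at least $n\tau^2$;
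- $\sigma_{K-1}(HA)\ge\lambda(ns)^{1/4}$ (void if $K=1$).

The last condition is a quantitative form of affine independence, and it gives $\operatorname{rank}(HA)=K-1$.

For example, take $K$ equal classes whose means have independent entries $\pm\tau$ on $S$. Then $\lambda^2\approx\tau^2\sqrt{ns}/K$, and the squared distance between two means is about $2\lambda^2K\sqrt{s/n}$. For $K^2s\ll n$ and $\lambda\le1$ this distance tends to zero, so the subjects cannot be clustered.

Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$. All other parameters, including $\lambda$, may vary as $p\to\infty$. We assume throughout that
$$
N\to\infty,\qquad N\le\min(n-1,s)^{1-\delta}. \tag{2.1}
$$
The constants $c,C>0$ depend only on $(\delta,\varepsilon)$, and all statements are for sufficiently large $p$.

### 2.2 The scree plot

Suppose $S$ is known. Restrict $X$ to $S$, express the columns in an orthonormal basis of $\mathbf 1^\perp$, and transpose if necessary. This gives
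$$
X_0=A_0+Z_0\in\mathbb R^{d\times m},\qquad d=\min(n-1,s),\quad m=\max(n-1,s),
$$
where $Z_0$ is standard Gaussian and $A_0$ has rank $K-1$. Let $q=\sqrt{d/m}$, and let $\xi_1,\dots,\xi_d$ be the eigenvalues of
$$
W=\big(X_0X_0'-(d+m)I_d\big)/\sqrt{dm}.
$$
The normalized spikes are $\vartheta_k=\sigma_k^2(A_0)/\sqrt{dm}\ge\lambda^2$, for $1\le k\le K-1$.

**Lemma 2.1.** *If $\|A_0\|\le(ns)^{1/4}$, then for every $t\ge\sqrt{N/d}$,*
$$
P\big(\max_i|\xi_i|>2+C(t+t^2)\big)\le2e^{-dt^2/2}.
$$

For such signals, counting the eigenvalues beyond any fixed cutoff above $2$ finds a single class with high probability, whatever $K$ is.

### 2.3 IF-Count

For $0<\ell<1$ and $|z|<1$, define
$$
u_\ell(z)=\frac{1-\ell^2}{1+\ell^2}\cdot\frac{1+z}{1-z},\qquad 
Q_\ell(z)=\cosh\Big(\frac{2\log N}{\pi}\arccos u_\ell(z)\Big).
$$

**Lemma 2.2.** *The function $Q_\ell$ is analytic in the unit disk and satisfies $|Q_\ell|\le N$ there. Moreover, $|Q_\ell|\le1$ on $[\ell^2,1)$ and $Q_\ell(0)\ge N^{\gamma(\ell)}/2$.*

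Set $\rho=1/(1-\varepsilon)$, $\ell=(1-\varepsilon)\lambda$ and $k_0=\lceil10/\delta\rceil$. Let
$$
\varphi(\zeta)=\Big(1-\frac{\zeta^2}{\rho^2}\Big)^{k_0}\frac{Q_\ell(\zeta/\rho^2)}{Q_\ell(0)},\qquad 
\Phi(\zeta)=\sum_{k=1}^{K-1}\Big(\frac1{\zeta-\vartheta_k}-\frac1\zeta\Big).
$$
By Lemma 2.2,
$$
\varphi(0)=1,\qquad |\varphi|\le2N^{-\gamma(\ell)}\text{ on }[\lambda^2,\rho],\qquad 
|\varphi(\zeta)|\le2N^{1-\gamma(\ell)}|1-\zeta^2/\rho^2|^{k_0}\text{ for }|\zeta|<\rho^2. \tag{2.2}
$$
The residue theorem gives
$$
1-\frac1{2\pi i}\oint_{|\zeta|=\rho}\varphi\,\Phi\,d\zeta=K-\sum_{k:\,\vartheta_k<\rho}\varphi(\vartheta_k)=K+O(N^{1-\gamma(\ell)}). \tag{2.3}
$$
So it is enough to estimate $\Phi$ near the circle $|\zeta|=\rho$. IF-Count does this as follows. Input: $X$, $N$, $\lambda$. Output: $\hat K$.

- *(IF-step).* Retain feature $j$ if $(\|Hx_j\|^2-n+1)/\sqrt{2(n-1)}\ge3\sqrt{\log p}$. Skip this step if $s=p$. Form $W$ from the retained features.
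- *(Deconvolution step).* Let $\theta_0=d^{-\delta/10}$. For $\theta_0\le\theta\le\pi-\theta_0$, put $\zeta=\rho e^{i\theta}$, $z=\zeta+1/\zeta$, and
$$
a(g)=1-qg,\qquad b(g)=z+2q-(1+q^2+qz)g .
$$
Compute
$$
\hat g=\frac1d\sum_{i=1}^d\frac1{z-\xi_i},\qquad \hat\zeta=a(\hat g)\,b(\hat g),\qquad \hat\Phi=\frac{d\,(b(\hat g)\hat g-1)}{\hat\zeta}.
$$
- *(Counting step).* Output the point of $[1,N]$ nearest to
$$
1-\frac1\pi\operatorname{Im}\int_{\theta_0}^{\pi-\theta_0}\varphi(\hat\zeta)\,\hat\Phi\;\partial_\theta\hat\zeta\;d\theta .
$$
If no feature is retained, or $\hat\zeta$ leaves the set $\{0<|\zeta|<\rho^2\}$, output $1$.

After screening, the cost is one SVD and one integral in a single variable.

## 3 Phase transition for estimating $K$

We give the lower bounds first and then show that they are attained. All proofs are in the appendix.

### 3.1 The lower bounds

**Theorem 3.1** *(Lower bound for all estimators). Suppose $(1+\varepsilon)\lambda\le1$ and $N^2s\log^2n/n\to0$. Let $p\ge s$ and $\tau\ge0$ be arbitrary. For every estimator $\hat K$ there is an $A\in\Theta$, with class sizes within a factor $3$ of each other, such that*
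$$
P\Big(|\hat K-K|\ge cN^{1-\gamma((1+\varepsilon)\lambda)}\Big)\ge1/3. \tag{3.1}
$$

The bound holds even if $S$ is disclosed. The next two theorems concern the case without feature selection, and they allow $s=p\gg n$.

**Theorem 3.2** *(Lower bound for spectral estimators). Suppose $(1+\varepsilon)\lambda\le1$, $s=p$ and $\tau=0$. If $\hat K$ depends only on the singular values of $HX$, then (3.1) holds for some $A\in\Theta$ whose class sizes differ by at most one.*

A nonconstant polynomial cannot be expected to do well on unbounded signals. We therefore evaluate polynomials on the smaller space
$$
\Theta^\circ=\{A\in\Theta(N,p,0,\lambda):\|A\|\le(np)^{1/4}\}.
$$

**Theorem 3.3** *(Low-degree lower bound). Suppose $(1+\varepsilon)\lambda\le1$, $s=p$, $D\ge1$ and $DN^2/n\to0$. Every polynomial $f$ of degree at most $D$ in the entries of $X$ satisfies*
$$
\sup_{A\in\Theta^\circ}\big(E(f(X)-K)^2\big)^{1/2}\ge cN^{1-\gamma((1+\varepsilon)\lambda)} .
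$$

Low-degree bounds are commonly taken as evidence of computational hardness [12]. Theorem 3.3 itself makes no claim about other polynomial-time procedures.

### 3.2 A useful lemma on deconvolution

**Lemma 3.1.** *Let $A_0$ be any $d\times m$ matrix of rank at most $N$, and write $y=\sin\theta$. There is an event $\mathcal E$ of probability at least $1-d^{-2}$ on which, for all $\theta\in[\theta_0,\pi-\theta_0]$,*
$$
|\hat\zeta-\zeta|\le Cd^{-\delta/2},\qquad|\partial_\theta\hat\zeta|\le Cy^{-2}.
$$
*Moreover, for each such $\theta$,*
$$
E\big[|\hat\Phi-\Phi(\hat\zeta)|^2\,1_{\mathcal E}\big]\le Cy^{-8}.
$$

Although $\Phi$ is a sum of up to $N$ terms, away from the real axis it is estimated with bounded error. The bound is uniform in the size of the spikes and in the aspect ratio.

### 3.3 Achievability

**Theorem 3.4** *(Error of IF-Count). Let $0<\lambda\le1$. Suppose either that $s=p$, or that $\log p=o(n)$ and $n\tau^4/\log p\to\infty$. Then*
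$$
\sup_{A\in\Theta}\big(E(\hat K-K)^2\big)^{1/2}\le CN^{1-\gamma((1-\varepsilon)\lambda)} .
$$

The exponent in Theorem 3.3 is also attained by a polynomial.

**Theorem 3.5** *(A polynomial estimator). Let $0<\lambda\le1$, $s=p$ and $N^2\le\min(n-1,p)$. Some polynomial of degree $O(\log N)$ has root mean squared error at most $CN^{1-\gamma((1-\varepsilon)\lambda)}$ on $\Theta^\circ$.*

### 3.4 Phase transition

Assume $N^2s\log^2n\ll n$ and the screening condition of Theorem 3.4. Let $R^*$ be the minimax root mean squared error over $\Theta$. The constants in Theorems 3.1 and 3.4 do not depend on $\lambda$, so we obtain two regions.

- *Region of Impossibility: $\lambda\log N=O(1)$.* Here $R^*\asymp N$, which is the order of the error made by ignoring the data.
- *Region of Possibility: $\lambda\log N\to\infty$.* Here $R^*=o(N)$. More precisely:
  - If $\lambda$ stays below a constant less than $1$, then
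  $$
  R^*/N=\exp\Big(-(1+o(1))\,\frac4\pi\arctan(\lambda)\log N\Big).
  $$
  - If $\lambda\ge1$, then $R^*\le N^{o(1)}$.

In the example of Section 2.1, $\lambda^4$ is proportional to $n$. At $\lambda=\sqrt2-1$ we have about 3% of the subjects needed to reach the spectral threshold, and the minimax error is $N^{1/2+o(1)}$.

**Remark 1** *(Number of factors).* The proofs of Theorems 3.2 and 3.4 also apply to estimating the rank of a general $d\times m$ matrix in standard Gaussian noise. Suppose the rank is at most $N\le d^{1-\delta}$ and the nonzero singular values are at least $\lambda(dm)^{1/4}$, for a fixed $\lambda<1$. Then the minimax error over all estimators is $N^{1-\gamma(\lambda)+o(1)}$, for every $m\ge d$.

## 4 Discussions

Estimating $K$ has its own phase transition, and it lies below the one for the scree plot. The exponent has a geometric meaning: $\gamma(\lambda)$ is the probability that a planar Brownian motion started at $0$ reaches the unit circle before the segment $[\lambda^2,1]$. The circle is the spectral threshold, and the segment is the range of the subcritical spikes.

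Several questions remain open. When $N^2s\gg n$, our lower bounds for general $N$ cover only spectral and polynomial estimators. Exhaustive search may do better there, as it does for clustering [6]. When the useful features are sparse but too weak to screen, Theorem 3.4 applies with $s$ replaced by $p$, but we have not shown that sparsity gives no further gain.

Finally, IF-Count uses $N$, $\lambda$ and the exact noise distribution, and its constants are not optimized. Using it on gene expression data would require an extension to unknown, unequal noise variances.

## Appendix: Proofs

### A.1 Proof of Lemma 2.2

The map $u_\ell$ sends the unit disk onto the right half-plane, and $[\ell^2,1)$ onto $[1,\infty)$. The principal branch of $\arccos$ sends the right half-plane minus $[1,\infty)$ onto the strip $0<\operatorname{Re}w<\pi/2$. Its two boundary values on $[1,\infty)$ are purely imaginary and opposite.

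Since $\cosh$ is even, $Q_\ell$ is continuous across the slit. It is therefore analytic in the disk, and it is bounded by $1$ on the slit. The bound $|Q_\ell|\le N$ follows from $|\cosh w|\le e^{|\operatorname{Re}w|}$. The bound at $0$ follows from $\arccos u_\ell(0)=2\arctan\ell$. ∎

### A.2 Two tools for the lower bounds

Let $\mathcal A$ be the space of functions that are continuous on the closed unit disk, analytic inside, and real on $[-1,1]$. Write $\|h\|$ for the supremum over the disk, and $I=[\ell^2,1]$.

**Lemma A.1.** *Let $0<\ell<1$, $\gamma=\gamma(\ell)$ and $t^{\gamma-1}\le1/2$. There are probability measures $\nu_1$ on $I$ and $\nu_0$ on $\{0\}\cup I$ such that*
$$
\nu_0(\{0\})\ge t^{-\gamma}/2,\qquad\Big|\int h\,d(\nu_1-\nu_0)\Big|\le2\|h\|/t\quad\text{for all }h\in\mathcal A .
$$

*Proof.* By Section A.1, the function $(2/\pi)\operatorname{Re}\arccos u_\ell$ is bounded and harmonic in the slit disk. Apart from the point $1$, its boundary values are $0$ on $I$ and $1$ on the circle. It equals $\gamma$ at the origin. The maximum principle for $\log|h|$ (the two-constants theorem [16]) gives
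$$
|h(0)|\le\big(\sup_I|h|\big)^{1-\gamma}\|h\|^\gamma\le t^\gamma\sup_I|h|+t^{\gamma-1}\|h\|.
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $I$, of total variation at most $t^\gamma$, with
$$
\Big|h(0)-\int h\,d\chi\Big|\le t^{\gamma-1}\|h\|\quad\text{for all } h\in\mathcal A .
$$
Taking $h=1$ gives $|\chi(I)-1|\le t^{\gamma-1}\le1/2$.

The measures $t^{-\gamma}\chi^+$ and $t^{-\gamma}(\chi^-+\chi(I)\delta_0)$ have the same mass, which is at most one. Add the missing mass to both at the point $1$, and call the results $\nu_1$ and $\nu_0$. Then $\int h\,d(\nu_1-\nu_0)=t^{-\gamma}\big(\int h\,d\chi-\chi(I)h(0)\big)$, and both claims follow. ∎

We use this lemma by replacing one coordinate at a time, as in Lindeberg's method. Let $F$ be a function on $(\{0\}\cup I)^M$. Suppose that in each variable, with the others fixed, $F$ is uniformly within $e_0$ of a constant plus some $h\in\mathcal A$ with $\|h\|\le B$. Then
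$$
\Big|\int F\,d\nu_1^{\otimes M}-\int F\,d\nu_0^{\otimes M}\Big|\le2M(B/t+e_0). \tag{A.1}
$$

The second tool is a complex version of the formula for the low-degree likelihood ratio in [12]. Let $\cosh_D$ be the Taylor polynomial of $\cosh$ of degree $D$, with $\cosh_\infty=\cosh$. A tilde denotes an independent copy, and $\langle\cdot,\cdot\rangle$ is the bilinear inner product.

**Lemma A.2.** *Let $(V_0,V_1)$ be bounded random matrices whose law has mass at most one and is invariant under a sign change of either matrix. Put $V(w)=V_0+wV_1$. Let $f$ be a real polynomial of degree at most $D$, or a bounded function if $D=\infty$. Then $x\mapsto Ef(V(\sqrt x)+Z)$ extends to an entire function $h$, and*
$$
|h(w^2)|^2\le Ef(Z)^2\cdot E\cosh_D\big|\langle V(w),\overline{\tilde V(w)}\rangle\big|.
$$

*Proof.* Expanding $f$ in orthonormal Hermite polynomials gives, for real $w$,
$$
Ef(V(w)+Z)=\sum_{|\alpha|\le D}\hat f_\alpha\,\frac{EV(w)^\alpha}{\sqrt{\alpha!}}.
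$$
Each term is an even polynomial in $w$, and it vanishes if $|\alpha|$ is odd. For complex $w$,
$$
\sum_{|\alpha|=j}\frac{|EV(w)^\alpha|^2}{\alpha!}=\frac{E\langle V(w),\overline{\tilde V(w)}\rangle^j}{j!}.
$$
The Cauchy–Schwarz inequality gives the stated bound and locally uniform convergence. ∎

In Sections A.3 and A.4 we take
$$
\ell=(1+\varepsilon/2)\lambda,\qquad\gamma=\gamma(\ell),\qquad\eta=\varepsilon/20,\qquad\kappa=1-2\eta .
$$
Then $\gamma\le1-c$, $\gamma\le\gamma((1+\varepsilon)\lambda)$ and $(1-\eta)^2\kappa\ell\ge\lambda$. We also use three standard facts.

- $\sigma_{K-1}(HA)\ge\sigma_K(A)$, because $A-HA$ has rank at most one.
- If $Ee^{tY}\le e^{t^2/2}$ for all $t$, then $Ee^{\beta Y^2/2}\le(1-\beta)^{-1/2}$ for $0\le\beta<1$.
- Take $o(s)$ independent Gaussian or random sign vectors in $\mathbb R^s$, scaled by $s^{-1/2}$, together with $o(s)$ fixed orthonormal vectors. Their Gram matrix is within $o_P(1)$ of the identity in operator norm [19].

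### A.3 Proofs of Theorems 3.1 and 3.2

*The prior for Theorem 3.1.* Fix $S$ and set all other columns of $A$ to zero. Let
$$
M=\lfloor(N-1)/2\rfloor,\qquad\Delta^2=\kappa^2(M+1)\sqrt{s/n}.
$$
By assumption, $\Delta^2\log n\to0$. Choose $\mu_1,\dots,\mu_M\in\mathbb R^s$ of norm $\Delta$, orthogonal to each other and to $\mathbf 1$. Put $\mu_0=(2\Delta+2\sqrt N\tau)\mathbf 1$. Let $v_1,\dots,v_M$ be independent and uniform on $\{\pm s^{-1/2}\}^s$.

Given $x\in(\{0\}\cup I)^M$, each subject independently picks a uniform group $k\in\{0,\dots,M\}$ and a uniform sign. Its mean is $\mu_0$ if $k=0$, and $\mu_k\pm\sqrt{x_k}\,\Delta v_k$ otherwise. Thus group $k$ splits into two classes exactly when $x_k>0$.

With probability $1-o(1)$, each group contains $(1+o(1))n/(2M+2)$ subjects of each sign. The group indicators and their signed versions are then nearly orthogonal, as are the $\mu_k$ and $v_k$. Hence, for all $x$,
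$$
K=K(x):=1+M+\#\{k:x_k>0\},\qquad\sigma_K(A)\ge(1-o(1))\,\ell\Delta\sqrt{\frac n{M+1}}\ge\lambda(ns)^{1/4}.
$$
Group $0$ differs from every other group by at least $2\sqrt N\tau$ in each useful feature. So each useful column of $HA$ has squared norm at least $n\tau^2$. Therefore $A\in\Theta$, and the class sizes are within a factor $3$ of each other.

*Dependence on one coordinate.* Fix $k\ge1$ and condition on $(x_l,v_l)$ for $l\ne k$. Let $\phi_\mu$ be the density of $N(\mu,I_s)$. Every mean $\mu$ outside group $0$ is within $3\Delta$ of $\mu_k$, so
$$
\int\big((1-\eta)\phi_{\mu_k}-\phi_\mu\big)_+\le P_{\mu_k}\big(\phi_\mu/\phi_{\mu_k}<1-\eta\big)\le e^{-c/\Delta^2}\le n^{-3}.
$$
Thus $\phi_\mu$ is within $n^{-3}$, in total variation, of a mixture that gives weight $1-\eta$ to $\phi_{\mu_k}$. Make this replacement in every group $l\notin\{0,k\}$. The law of the data changes by at most $n^{-2}$.

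After the replacement, a subject is drawn either from a law that does not involve $(x_k,v_k)$, or from
$$
(1-\alpha)\phi_{\mu_k}+\tfrac\alpha2\phi_{\mu_k+\sqrt{x_k}\Delta v_k}+\tfrac\alpha2\phi_{\mu_k-\sqrt{x_k}\Delta v_k},\qquad
\alpha=\frac1{1+(M-1)(1-\eta)}\le\frac1{\kappa(M+1)}.
$$
So the data can be generated from $\sqrt{x_k}\,\Delta\,uv_k'+Z$ by a random map that does not involve $(x_k,v_k)$. Here the $u_i$ are independent, equal to $\pm1$ with probability $\alpha/2$ each and to $0$ otherwise. Since $\Delta\to0$ and $n\alpha^2\Delta^4\le\kappa^2s$,
$$
\begin{aligned}
E\cosh\big(\Delta^2\langle u,\tilde u\rangle\langle v_k,\tilde v_k\rangle\big)
&=E\big(1+\alpha^2[\cosh(\Delta^2\langle v_k,\tilde v_k\rangle)-1]\big)^n\\
&\le E\exp\big((\kappa^2+o(1))\,s\langle v_k,\tilde v_k\rangle^2/2\big)\le B^2
\end{aligned}
$$
for a constant $B\ge1$. By Lemma A.2, the probability $F(x)$ of any event satisfies the hypothesis of (A.1), with this $B$ and $e_0=n^{-2}$.

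*Conclusion.* Apply Lemma A.1 with $t=8BM$. By (A.1), the laws of the data under $x\sim\nu_1^{\otimes M}$ and $x\sim\nu_0^{\otimes M}$ are within $1/4+o(1)$ in total variation. Put
$$
r=M\nu_0(\{0\})/4\ge cN^{1-\gamma},
$$
and note that $r\to\infty$. Under the first prior, $K(x)=2M+1$. Under the second, the number of zero coordinates is binomial with mean $4r$, so $K(x)\le2M+1-2r$ with probability $1-o(1)$.

Considering the event $\{\hat K\ge2M+1-r\}$, we see that the two probabilities of $|\hat K-K|\ge r$ add up to at least $3/4-o(1)$. This proves Theorem 3.1.

*Theorem 3.2.* Take $M=N-1$, and consider the $(n-1)\times p$ signal
$$
\kappa(np)^{1/4}\sum_{k=1}^M\sqrt{x_k}\,u_kv_k',
$$
where the $u_k$ and $v_k$ are independent random sign vectors scaled to unit length. With probability $1-o(1)$, its rank is $\#\{k:x_k>0\}$ and its nonzero singular values are at least $\lambda(np)^{1/4}$. Moreover,
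$$
E\cosh\big(\kappa^2\sqrt{np}\,\langle u_k,\tilde u_k\rangle\langle v_k,\tilde v_k\rangle\big)\le\big(1-\kappa^4n/(n-1)\big)^{-1/2}.
$$
Condition on all summands except the $k$-th and apply Lemma A.2. The concluding argument above then gives (3.1) for every estimator of the rank.

The law of the observed singular values depends only on the singular values of the signal. Any list of $K-1$ positive singular values is that of $HA$ for some $A$ with $K$ classes whose sizes differ by at most one. Indeed, one can take orthonormal contrasts between these classes as left singular vectors. This proves Theorem 3.2. ∎

### A.4 Proof of Theorem 3.3

The class means may now be far apart, so the classes no longer hide one another. We hide each group inside one large class instead. Let $r$ be the supremum in the theorem.

*The prior.* Let $M=\lfloor(N-1)/2\rfloor$ and $n_0=\lfloor\eta n/M\rfloor$. Choose disjoint sets $C_1,\dots,C_M$ of $n_0$ subjects uniformly at random, and let $C_0$ be the rest. Let $P$ be the projection onto the vectors that are constant on each of these $M+1$ sets.

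Let $u_k$ have independent entries $\pm n_0^{-1/2}$ on $C_k$ and zeros elsewhere. With independent standard Gaussian $\Xi\in\mathbb R^{n\times p}$ and $v_k\in\mathbb R^p$, put
$$
A_x=\kappa(n/p)^{1/4}\Big(P\,\Xi+\sum_{k=1}^M\sqrt{x_k}\,u_kv_k'\Big).
$$

Let the columns of $O$ be an orthonormal basis of the range of $P$. Let $\mathcal G$ be the event that

- $|\langle u_k,\mathbf 1\rangle|\le\eta\sqrt{n_0}$ for all $k$, and
- the matrix obtained by stacking $O'\Xi$ and the $v_k'$ has all its singular values in $[(1-\eta)\sqrt p,(1+\eta)\sqrt p]$.

This event does not depend on $x$ or on the choice of $O$. Its probability tends to one, because $N=o(p)$ and $n_0\gg N$.

On $\mathcal G$, the Gram matrix of $[O,u_1,\dots,u_M]$ has eigenvalues in $[1-\eta,1+\eta]$. So $A_x$ has rank $K(x)=1+M+\#\{k:x_k>0\}$, which is also its number of distinct rows. Its nonzero singular values lie between $\lambda(np)^{1/4}$ and $(np)^{1/4}$. Hence $A_x\in\Theta^\circ$, and $F(x)=E[f(A_x+Z)1_{\mathcal G}]$ satisfies
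$$
|F(x)-K(x)\Pr(\mathcal G)|\le r. \tag{A.2}
$$

*Removing one group.* Fix $k$. Let $U=C_0\cup C_k$ and $n_1=|U|\ge(1-\eta)n$. Write $P=P^-+ee'$, where $P^-$ is the projection for the partition with $C_0$ and $C_k$ merged, and
$$
e=\frac{\mathbf 1_{C_k}-(n_0/n_1)\mathbf 1_U}{\sqrt{n_0(1-n_0/n_1)}}.
$$
With $v=\Xi'e$, we have
$$
A_x=A^-+V(\sqrt{x_k}),\qquad V(w)=\kappa(n/p)^{1/4}(ev'+w\,u_kv_k').
$$

Condition on $P^-\Xi$ and on $(C_l,u_l,v_l)$ for $l\notin\{0,k\}$. This fixes $A^-$ and $U$. The set $C_k$ is uniform in $U$ and its signs are independent. The vectors $v,v_k$ are standard Gaussian, independent of each other and of $(C_k,u_k)$. The event $\mathcal G$ is invariant under a sign change of $v$ or of $v_k$.

If $\mathcal G$ has positive conditional probability, the argument above also gives $A^-\in\Theta^\circ$. Its number of classes is $K^-=M+\#\{l\ne k:x_l>0\}$, so
$$
E_Z\big(f(A^-+Z)-K^-\big)^2\le r^2.
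$$
We claim that, conditionally and for all $|w|\le1$,
$$
E\Big[1_{\mathcal G}\cosh_D\big|\langle V(w),\overline{\tilde V(w)}\rangle\big|\Big]\le C, \tag{A.3}
$$
where the copy $\tilde V$ is not restricted to $\mathcal G$.

Granting this, apply Lemma A.2 to $f(A^-+\cdot)-K^-$ and average over the conditioning. As a function of $x_k$, $F$ is then a constant plus some $h\in\mathcal A$ with $\|h\|\le Cr$. Take $t=M$ in Lemma A.1. By (A.1) and (A.2),
$$
\Pr(\mathcal G)\,M^{1-\gamma}/2\le2r+2Cr,
$$
which proves the theorem.

*Proof of (A.3).* There is a set of at most $C$ angles $\psi$ such that $|\omega|\le(1+\eta)\max_\psi|\operatorname{Re}(e^{i\psi}\omega)|$ for all complex $\omega$. So it suffices to bound $E[1_{\mathcal G}\cosh_DY]$, where
$$
Y=(1+\eta)\operatorname{Re}\big(e^{i\psi}\langle V(w),\overline{\tilde V(w)}\rangle\big)=\langle y_1,\tilde e\rangle+\langle y_2,\tilde u_k\rangle,\qquad[y_1,y_2]=[e,u_k]\,\Gamma .
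$$
Here $\Gamma$ is a real $2\times2$ matrix determined by the four Gaussian vectors, and
$$
\|\Gamma\|_F\le(1+\eta)\kappa^2\sqrt{n/p}\;\big\|[v,v_k]'[\tilde v,\tilde v_k]\big\|_F .
$$
On $\mathcal G$ we have $\|y_1\|^2+\|y_2\|^2\le(1+\eta)\|\Gamma\|_F^2$ and $\|y_j\|_\infty\le2\|\Gamma\|_F/\sqrt{n_0}$.

First average over $\tilde C_k$ and its signs. Let $\bar y_1$ be $y_1$ centered on $U$, and put
$$
t_i=\exp\Big(\frac{\bar y_{1i}}{\sqrt{n_0(1-n_0/n_1)}}\Big)\cosh\frac{y_{2i}}{\sqrt{n_0}}.
$$
Maclaurin's inequality gives
$$
Ee^Y=E\prod_{i\in\tilde C_k}t_i\le\Big(\frac1{n_1}\sum_{i\in U}t_i\Big)^{n_0}.
$$
Suppose $\|\Gamma\|_F\le\sqrt{Dn}$. Since $\sqrt{Dn}=o(n_0)$, the arguments of $\exp$ and $\cosh$ are uniformly $o(1)$. A second-order expansion, applied to $Y$ and $-Y$, yields
$$
E\cosh_DY\le E\cosh Y\le\exp\big((1+3\eta)\|\Gamma\|_F^2/(2n)\big). \tag{A.4}
$$

Now suppose $\beta=\|\Gamma\|_F/\sqrt{Dn}>1$. We have $\cosh_DY\le\beta^D\cosh(Y/\beta)$ and $\beta^D\le e^{D(\beta^2-1)/2}$. Applying (A.4) to $Y/\beta$ shows that $E\cosh_DY$ is again bounded by the right side of (A.4).

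Finally, average over $(\tilde v,\tilde v_k)$. On $\mathcal G$, the quantity $\|\Gamma\|_F^2/n$ is at most $(1+\eta)^4\kappa^4$ times a $\chi^2_4$ variable. Since $(1+3\eta)(1+\eta)^4\kappa^4\le e^{-\eta}<1$, the expectation is bounded. ∎

### A.5 Proofs of Lemmas 2.1 and 3.1

*Lemma 2.1.* By the Sudakov–Fernique comparison,
$$
E\|X_0\|\le E\max_{u,v}\big(u'A_0v+g_1'u+g_2'v\big),
$$
where $u,v$ are unit vectors and $g_1,g_2$ are standard Gaussian. Let $\alpha$ and $\beta$ be the lengths of the projections of $u$ and $v$ on the column and row spaces of $A_0$. The right side is at most
$$
\max_{\alpha,\beta\in[0,1]}\Big[(ns)^{1/4}\alpha\beta+\sqrt d\,(1-\alpha^2/2)+\sqrt m\,(1-\beta^2/2)\Big]+2\sqrt N+C .
$$
By the AM–GM inequality, this is at most $\sqrt d+\sqrt m+C\sqrt N$.

Next, $X_0X_0'\succeq Z_0\Pi Z_0'$, where $\Pi$ projects onto the kernel of $A_0$. Gordon's bound [19] then gives $E\sigma_d(X_0)\ge\sqrt{m-N}-\sqrt d$. Both singular values are $1$-Lipschitz in $Z_0$, so the lemma follows from Gaussian concentration. ∎

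*Lemma 3.1.* We derive a quantitative form of the Dozier–Silverstein equation [5] by the usual Gaussian integration by parts. Put
$$
G=(z-W)^{-1},\qquad Y=X_0/(dm)^{1/4},\qquad B=A_0/(dm)^{1/4},\qquad\bar g=E\hat g .
$$
We have $\operatorname{Im}z\asymp y$, and $X_0X_0'$ has eigenvalues $m(1+q^2+q\xi_i)$. Hence
$$
\|G\|\le C/y,\qquad\|GY\|\le C/(y\sqrt q).
$$
The gradient of $\operatorname{tr}G$ with respect to $X_0$ is $2G^2X_0/\sqrt{dm}$, whose Frobenius norm is at most $C/y^2$. Therefore
$$
P\big(|\hat g-\bar g|>t/(dy^2)\big)\le4e^{-ct^2}. \tag{A.5}
$$

*Step 1: two identities.* Let $x_j$ be column $j$ of $X_0$. Then $\partial G/\partial(X_0)_{kj}=G(e_kx_j'+x_je_k')G/\sqrt{dm}$. Integrate by parts in $E[GZ_0]$ and in $E[GX_0Z_0']$, and use $G(z-W)=I$. This gives
$$
E[a(\hat g)GY]=E[G]B+\frac qd\,E[G^2Y], \tag{A.6}
$$
$$
E[b(\hat g)G]-E[GY]B'=I+\frac qd\,E[GYY'G]. \tag{A.7}
$$

*Step 2: a rough estimate.* Let $g_0=1/(\zeta+q)$. Then $a(g_0)=\zeta/(\zeta+q)$ and $b(g_0)=\zeta+q$. We have the factorization
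$$
1-b(g)g=\big(1-(\zeta+q)g\big)\big(1-(1/\zeta+q)g\big). \tag{A.8}
$$
Suppose first that $A_0=0$. The trace of (A.7), together with (A.5), gives $|1-b(\bar g)\bar g|\le C/(dy^2)$.

Since $\bar g$ is the Stieltjes transform of a probability measure, $\operatorname{Im}(1/\bar g)\ge\operatorname{Im}z$. Also $\operatorname{Im}(1/\zeta)<0$. So the second factor of (A.8) at $\bar g$ has modulus at least $\max(cy|\bar g|,\,1-2|\bar g|)\ge cy$. It follows that $|\bar g-g_0|\le C/(dy^3)$.

A general $A_0$ changes $W$ by a matrix of rank at most $2N$. By interlacing, it changes $\hat g$ by at most $CN/(dy)$. Thus
$$
|\bar g-g_0|\le CN/(dy^3)\le Cd^{-7\delta/10}. \tag{A.9}
$$

Let $\mathcal E$ be the event that $|\hat g-g_0|\le d^{-\delta/2}$ for all $\theta\in[\theta_0,\pi-\theta_0]$. Since $|\partial_\theta\hat g|\le Cy^{-2}$, applying (A.5) on a grid of polynomial size gives $P(\mathcal E)\ge1-d^{-2}$. The first two claims of the lemma follow.

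Throughout the disk $|g-g_0|\le d^{-\delta/2}$, we also have $c\le|a(g)|\le C$ and $\operatorname{Im}[a(g)b(g)]\ge cy$.

*Step 3: the precise estimate.* Let $\bar\zeta=a(\bar g)b(\bar g)$ and $T=(\bar\zeta-BB')^{-1}$. Both $\|T\|$ and $\|B'T\|$ are at most $C/y$, however large $B$ is. Put $J_1=\operatorname{tr}(GYB'T)$ and $J_2=\operatorname{tr}(GT)$, so that
$$
|J_1|\le Cd/(y^2\sqrt q),\qquad|J_2|\le Cd/y^2.
$$
Multiply (A.6) by $B'T$ and (A.7) by $T$, and take traces. The last term of each identity contributes $O(y^{-3})$. By (A.5), replacing $a(\hat g)$ and $b(\hat g)$ by their means costs $O(y^{-4})$. Using $BB'T=\bar\zeta T-I$, we obtain
$$
a(\bar g)EJ_1=\bar\zeta\,EJ_2-d\bar g+O(y^{-4}),\qquad b(\bar g)EJ_2-EJ_1=\operatorname{tr}T+O(y^{-4}).
$$
Eliminating $EJ_1$ also eliminates $EJ_2$, and leaves $a(\bar g)\operatorname{tr}T=d\bar g+O(y^{-4})$. In other words,
$$
|\Psi(\bar g)|\le Cy^{-4},\qquad\text{where}\quad\Psi(g)=\frac{d\cdot g}{a(g)}-\operatorname{tr}\big(a(g)b(g)-BB'\big)^{-1}. \tag{A.10}
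$$
On the disk of Step 2, $|\Psi'|\le Cdy^{-2}$. Hence (A.5) gives $E[|\Psi(\hat g)|^21_{\mathcal E}]\le Cy^{-8}$. Since $\operatorname{tr}(\omega-BB')^{-1}=d/\omega+\Phi(\omega)$, we have $\Psi(\hat g)=\hat\Phi-\Phi(\hat\zeta)$. ∎

### A.6 Proofs of Theorems 3.4 and 3.5

In this section $\gamma=\gamma((1-\varepsilon)\lambda)$.

*Theorem 3.4.* Consider a $\chi^2$ variable with $\nu$ degrees of freedom and noncentrality $\beta$. By [3], it exceeds its mean by $2\sqrt{(\nu+2\beta)t}+2t$ with probability at most $e^{-t}$. It falls below its mean by $2\sqrt{(\nu+2\beta)t}$ with probability at most $e^{-t}$.

Taking $t=3\log p$, we see that the IF-step selects exactly $S$ with probability at least $1-p^{-2}$. Since $|\hat K-K|\le N$, errors of the IF-step and the complement of $\mathcal E$ contribute $O(1)$ to the mean squared error. So we may work with the true $S$ and on $\mathcal E$.

On $\mathcal E$ we have $|\hat\zeta-\zeta|=o(y)$, so (2.2) gives $|\varphi(\hat\zeta)|\le CN^{1-\gamma}y^{k_0}$. Replace $\hat\Phi$ by $\Phi(\hat\zeta)$ in the counting step. By Lemma 3.1 and Minkowski's inequality, the resulting change has $L^2$ norm at most
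$$
CN^{1-\gamma}\int_0^\pi y^{k_0-6}\,d\theta\le CN^{1-\gamma}.
$$

What remains is the integral of $\varphi\Phi$ along the curve $\hat\zeta$, which lies in the upper half of the disk $|\zeta|<\rho^2$. Join the endpoints of this curve to $\pm\rho$ by segments, each of length $O(\theta_0)$. On these segments $\operatorname{Im}\zeta\ge c|\zeta\mp\rho|$ and $|\Phi|\le CN/\operatorname{Im}\zeta$. So they contribute at most
$$
CN^{2-\gamma}\theta_0^{k_0}\le CN^{1-\gamma}.
$$
By Cauchy's theorem, the completed path can be replaced by the upper half of the circle $|\zeta|=\rho$. Conjugate symmetry and (2.3) finish the proof.

*Theorem 3.5.* We may take $\delta=1/2$. Fix $1<\rho_1<\rho_2<\rho$ and $2<\beta<\rho_1+1/\rho_1$. By Lemma 2.1, the event $\mathcal B=\{\max_i|\xi_i|\le\beta\}$ has probability at least $1-e^{-cd}$. All spikes are at most $1+o(1)$, so
$$
\Lambda(\zeta)=d\,(1-\zeta^{-2})\,E[(\hat g-g_0)1_{\mathcal B}]-\Phi(\zeta)
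$$
is analytic, and is $O(d)$, on the annulus $\rho_1\le|\zeta|\le\rho$.

The proof of Lemma 3.1 applies to both boundary circles. Expand (A.10) around $g_0$, using (A.8), (A.9) and $N^2\le d$. This gives $|\Lambda|\le Cy^{-6}$ for $\theta\in[\theta_0,\pi-\theta_0]$. Combined with the bound $O(d)$ and conjugate symmetry, it gives $|\Lambda|\le C|y|^{-20}$ on both circles. The maximum principle for $[(\zeta^2-\rho_1^2)(\zeta^2-\rho^2)]^{20}\Lambda$ then shows that $|\Lambda|\le C$ on $|\zeta|=\rho_2$.

Let $\varphi_J$ be a Taylor polynomial of $\varphi$, of degree $J=O(\log N)$, that is within $1/N$ of $\varphi$ on $|\zeta|\le\rho$. Define the polynomial $\psi$ by
$$
\psi(\zeta+1/\zeta)=\varphi_J(\zeta)+\varphi_J(1/\zeta).
$$
Apply Cauchy's formula on the ellipse that is the image of $|\zeta|=\rho_2$. The term $\varphi_J(1/\zeta)\Phi(\zeta)$ integrates to zero, because it is $O(\zeta^{-2})$ at infinity. Hence
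$$
E[\operatorname{tr}\psi(W)1_{\mathcal B}]=c_0+\sum_{k=1}^{K-1}\big(\varphi_J(\vartheta_k)-1\big)+O(N^{1-\gamma})=c_0+1-K+O(N^{1-\gamma}),
$$
where $c_0=\frac d{2\pi i}\oint\psi\,g_0\,dz$ does not depend on $A$.

By the Gaussian Poincaré inequality,
$$
\operatorname{Var}\operatorname{tr}\psi(W)\le\frac4d\,E\sum_i\psi'(\xi_i)^2(2+|\xi_i|).
$$
On $\mathcal B$, Cauchy's estimate gives $|\psi'(\xi_i)|\le CN^{1-\gamma}$. The complement of $\mathcal B$ contributes $o(1)$ to the mean and to this variance bound, by Lemma 2.1 and $J=O(\log d)$. So $f=1+c_0-\operatorname{tr}\psi(W)$ has the required error, and its degree in $X$ is at most $2J$. ∎
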